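# Maximization of Monotone $k$-Submodular Functions with Small Curvature: Individual Size Constraints Are Harder Than Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The matroid constraint and the individual size constraint are two standard constraints for monotone $k$-submodular maximization. We show that they differ in approximability when the curvature $c$ is small and $k$ is part of the input. Under a matroid constraint, a reweighted greedy algorithm attains the ratio $1-c/2$. In contrast, there are absolute constants $\delta,c_0>0$ such that, for every fixed $c\in(0,c_0]$, the ratio $1-(1/2+\delta)c$ under the individual size constraint requires exponentially many value queries, even when all budgets equal one. On the positive side, for every $c\in[0,1]$ and fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with ratio $1-0.705c-\varepsilon$ for arbitrary budgets. We also observe that the ratio $1/(1+2c)$ previously claimed for the greedy algorithm does not hold. For $0<c\le0.91$ and small $\varepsilon$, our algorithm exceeds that ratio.

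**Keywords:** $k$-submodular functions, Curvature, Query complexity, Local search

## 1. Introduction

Many allocation problems ask both which elements to select and which of $k$ labels to give each of them. When the objective has diminishing returns, it is often modeled by a *$k$-submodular function* (Huber and Kolmogorov, 2012). Examples include placing $k$ kinds of sensors and spreading $k$ kinds of items in a network (Ohsaka and Yoshida, 2015).

For monotone objectives, the greedy algorithm has ratio $1/2$ under a matroid constraint (Sakaue, 2017), which is optimal for large $k$ (Iwata et al., 2016). When each label has its own budget, its guarantee is $1/3$ (Ohsaka and Yoshida, 2015). This raises the question of whether individual budgets make the problem harder or only need a better algorithm.

Matsuoka and Ohsaka (2021) studied both constraints in terms of the *curvature* $c$, which measures the distance from additivity. They stated greedy ratios of $1/(1+c)$ and $1/(1+2c)$, respectively. Both problems are exactly solvable when $c=0$, so one can compare them by the loss per unit of curvature. In this paper, we prove that for small $c$ this loss is strictly larger under individual budgets than under matroid constraints.

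### 1.1. Problem Settings

Let $V$ be a set of $n$ elements. We regard $\boldsymbol x\in(k+1)^V$ as a set of *pairs* $(e,i)\in V\times[k]$ in which each element occurs at most once. The elements that occur form $\mathrm{supp}(\boldsymbol x)$. The objective $f$ is monotone and $k$-submodular, satisfies $f(\mathbf 0)=0$, and is given by a value oracle. Algorithms are also given an upper bound $c$ on its curvature.

**Problem 1 (Matroid Constraint)** *Given a matroid on $V$, maximize $f(\boldsymbol x)$ subject to $\mathrm{supp}(\boldsymbol x)$ being independent.*

**Problem 2 (Individual Size Constraint)** *Given positive integers $B_1,\dots,B_k$, maximize $f(\boldsymbol x)$ subject to each label $i$ occurring at most $B_i$ times.*

Ratios of randomized algorithms are in expectation.

### 1.2. Contribution

- (Section 4) For Problem 2 and fixed $\varepsilon>0$, we give a polynomial-time local search with ratio $1-\kappa c-\varepsilon$, where
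$$\kappa=1-\frac1{2+2\ln2}<0.705 .$$
For comparison, we also record a short proof that Problem 1 admits the ratio $1-c/2$.
- (Section 5) Our main result is that, for every sufficiently small fixed $c>0$, the ratio $1-(1/2+\delta)c$ for Problem 2 requires exponentially many queries. The hard instances have $k=n$ and unit budgets. Their objectives are exactly $k$-submodular on the whole domain, and the algorithm may query infeasible solutions.

The constant $\delta$ and the admissible range of $c$ in the lower bound are very small. We do not determine the optimal coefficient of $c$, and the lower bound does not decide whether $1/2$ is attainable at $c=1$.

### 1.3. On Applications

Many labels with small budgets arise when resources are not interchangeable, as with individually calibrated sensors or advertisers who each buy one slot. Small curvature arises when an additive reward dominates the overlap effects. A common approach is then to ignore the overlap and solve an assignment problem, which guarantees $1-c$. Our algorithm reduces this worst-case loss by almost 30 percent. Our lower bound shows that the loss cannot always be halved, although it can be under a matroid constraint.

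## 2. Related Works

Table 1 compares our results with earlier ones.

Table 1: Ratios for curvature at most $c$, with $k$ part of the input.

| | matroid constraint | individual size constraint |
|---|---|---|
| earlier guarantees | $\frac1{1+c}$ (Matsuoka and Ohsaka, 2021) | $\frac13$ (Ohsaka and Yoshida, 2015), $1-c$ (folklore) |
| attainable | $1-\frac c2$ (Proposition 1) | $1-0.705c-\varepsilon$ (Theorem 1) |
| unattainable for small $c$ | | $1-(\frac12+\delta)c$ (Theorem 2) |

The table omits the ratio $1/(1+2c)$ in Theorem 2 of Matsuoka and Ohsaka (2021), because that statement is false. Take two elements, two labels and unit budgets. Let $f$ be additive, with weights $1+\xi,1,1,\xi$ on $(1,1),(1,2),(2,1),(2,2)$ for a small $\xi>0$. Then $c=0$, but the greedy algorithm obtains $1+2\xi$ while the optimum is $2$. The faulty step is $b^{(j)}\ge(1-c)y^{(j)}$, which applies curvature to two different pairs.

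Without constraints, Iwata et al. (2016) obtained the ratio $k/(2k-1)$ and showed that exceeding $(k+1)/(2k)$ needs exponentially many queries. Chen (2026) showed that $k/(2k-1)$ is the exact threshold. The ratio $1/2-\varepsilon$ is attainable under a fixed number of knapsack constraints on the support (Zhou et al., 2025; Chen et al., 2026). Spaeh et al. (2023) studied individual budgets in online and streaming models. None of these works separates Problems 1 and 2.

Curvature was introduced by Conforti and Cornuéjols (1984). Separating an additive part and weighting it differently is an idea of Sviridenko et al. (2017). Local search along short alternating paths is due to Lee et al. (2010) and Feldman et al. (2011), and Chekuri et al. (2026) used related exchanges for nearly perfect matchings. Those analyses evaluate the union of two solutions, which is unavailable when the solutions label an element differently. We therefore use a sampled potential, in the spirit of Filmus and Ward (2014), together with the multilinear extension of Wang and Zhou (2021).

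Our lower bound perturbs a quadratic instance of the kind used by Iwata et al. (2016). It hides the optimum by concentration, as in Vondrák (2013).

## 3. Preliminaries

For $e\notin\mathrm{supp}(\boldsymbol x)$, let $\Delta_{e,i}f(\boldsymbol x)=f(\boldsymbol x+(e,i))-f(\boldsymbol x)$. A function is *monotone* if these marginals are nonnegative. It is *orthant submodular* if they do not increase as $\boldsymbol x$ grows. Equivalently,
$$\Delta^2f:=f(\boldsymbol x+\mathsf p+\mathsf p')-f(\boldsymbol x+\mathsf p)-f(\boldsymbol x+\mathsf p')+f(\boldsymbol x)\le0$$
for all pairs $\mathsf p,\mathsf p'$ on distinct elements outside $\mathrm{supp}(\boldsymbol x)$. A monotone function is $k$-submodular if and only if it is orthant submodular (Ward and Živný, 2016). For $T\subseteq V$, we write $\boldsymbol x_T$ for the restriction of $\boldsymbol x$ to $T$.

**Definition 1 (cf. Matsuoka and Ohsaka (2021))** *The function $f$ has curvature at most $c$ if $\Delta_{e,i}f(\boldsymbol x)\ge(1-c)f((e,i))$ for all $\boldsymbol x$, $i$ and $e\notin\mathrm{supp}(\boldsymbol x)$.*

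**Additive Part** Put $\ell(\boldsymbol x)=(1-c)\sum_{(e,i)\in\boldsymbol x}f((e,i))$ and $g=f-\ell$. Then $g$ is monotone and $k$-submodular. Orthant submodularity gives $\ell\ge(1-c)f$, and hence
$$g\le cf.\tag{1}$$

## 4. Algorithms for Bounded Curvature

### 4.1. Matroid Constraint

The following statement directly combines the ideas of Sakaue (2017) and Sviridenko et al. (2017). We include it to make the separation self-contained.

**Proposition 1** *The greedy algorithm applied to $\ell+g/2$ has ratio $1-c/2$ for Problem 1.*

**Proof** Let $\boldsymbol s^{(j)}$ be the solution after $j$ steps, $\mathsf s_j$ the pair added in step $j$, and $\boldsymbol s$ the output. Let $\boldsymbol o^{(0)}=\boldsymbol o$ be an optimal solution whose support is a base. Inductively, base exchange gives a pair $\mathsf o_j\in\boldsymbol o^{(j-1)}\setminus\boldsymbol s^{(j-1)}$ such that $\boldsymbol o^{(j)}=\boldsymbol o^{(j-1)}-\mathsf o_j+\mathsf s_j$ is supported on a base. If the element of $\mathsf s_j$ occurs in $\boldsymbol o^{(j-1)}$, we take $\mathsf o_j$ to be its pair.

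We have $g(\boldsymbol o^{(j-1)})-g(\boldsymbol o^{(j)})\le\Delta_{\mathsf o_j}g(\boldsymbol s^{(j-1)})$, and $\mathsf o_j$ was a feasible choice in step $j$. Therefore
$$\ell(\boldsymbol o)+\tfrac12\big(g(\boldsymbol o)-g(\boldsymbol s)\big)\le\ell(\boldsymbol o)+\tfrac12\sum_j\Delta_{\mathsf o_j}g(\boldsymbol s^{(j-1)})\le\ell(\boldsymbol s)+\tfrac12g(\boldsymbol s).$$
Thus $f(\boldsymbol s)\ge f(\boldsymbol o)-g(\boldsymbol o)/2$, and (1) completes the proof. ■

### 4.2. Individual Size Constraint

Let $T$ be a uniformly random subset of $V$. Define
$$G(\boldsymbol x)=\mathbb E[g(\boldsymbol x_T)],\qquad\Phi=\ell+\frac G{1+\ln2}.$$
Let $M=\max_{e,i}f((e,i))$, which we may assume is positive. Put $L=\lceil3/\varepsilon\rceil$ and $\xi=\varepsilon M/(15n)$. A *neighbor* of $\boldsymbol s$ is a feasible solution obtained by deleting at most $2L$ pairs and then adding at most $2L$ pairs.

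**Algorithm 1** Local Search for the Individual Size Constraint

1. Set $\boldsymbol s\leftarrow\mathbf 0$.
2. By sampling, estimate $\Phi$ within $\pm\xi$ at $\boldsymbol s$ and at all its neighbors.
3. If a neighbor's estimate exceeds that of $\boldsymbol s$ by more than $3\xi$, move to it and go to step 2.
4. Return $\boldsymbol s$.

**Theorem 1** *For all $c\in[0,1]$ and $\varepsilon\in(0,1)$, Algorithm 1 can be implemented in time $(nk)^{O(1/\varepsilon)}\mathrm{poly}(1/\varepsilon)$ and has ratio $1-\kappa c-\varepsilon$ for Problem 2.*

The proof uses the following substitute for the union of two solutions.

**Lemma 1** *For all $\boldsymbol s,\boldsymbol o\in(k+1)^V$,*
$$\mathbb E\big[g(\boldsymbol s_T\cup\boldsymbol o_{V\setminus T})-g(\boldsymbol s_T)\big]\ge\tfrac12g(\boldsymbol o)-(\ln2)\,G(\boldsymbol s).$$

**Proof** Let $Q(t,u)$ be the expectation of $g$ when each element independently follows $\boldsymbol s$ with probability $t$, follows $\boldsymbol o$ with probability $u$, and is otherwise unassigned. This polynomial is nondecreasing and concave in each variable on $\{t,u\ge0:t+u\le1\}$.

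Put $\varphi(t)=Q(t,0)$ and $D(t)=Q(t,1-t)-\varphi(t)$. Concavity gives $Q_u(t,1-t)\le D(t)/(1-t)$. Since $Q_t\ge0$, we obtain $D'\ge-D/(1-t)-\varphi'$, that is, $(D/(1-t))'\ge-\varphi'/(1-t)$. Hence
$$2D(\tfrac12)\ge g(\boldsymbol o)-\int_0^{1/2}\frac{\varphi'(t)}{1-t}\,dt\ge g(\boldsymbol o)-2(\ln2)\,\varphi(\tfrac12).$$
The last step is Chebyshev's integral inequality, as $\varphi'$ is nonincreasing and $1/(1-t)$ is increasing. Finally, $\varphi(1/2)=G(\boldsymbol s)$. ■

**Proof of Theorem 1** Both $g$ and $\Phi$ take values in $[0,nM]$. If all estimates are accurate, each move increases $\Phi$ by more than $\xi$, so there are at most $15n^2/\varepsilon$ moves. We stop the algorithm if it exceeds this number. By Hoeffding's inequality, polynomially many samples per estimate make all estimates accurate with probability at least $1-\varepsilon/3$. In that event, no neighbor of the output $\boldsymbol s$ improves $\Phi$ by more than $5\xi$.

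Let $\boldsymbol o^*$ be optimal. Give label $i$ exactly $B_i$ slots. Place the pairs of $\boldsymbol s$ in distinct slots of their labels, and do the same for $\boldsymbol o^*$. The resulting multigraph on elements and slots consists of alternating paths and cycles.

In every component with more than $L$ edges of $\boldsymbol o^*$, number these edges consecutively and delete a uniformly random residue class modulo $L$. Each pair survives with probability at least $1-1/L$. Summing marginals in a fixed order shows that some outcome $\boldsymbol o$ satisfies $f(\boldsymbol o)\ge(1-1/L)f(\boldsymbol o^*)$.

At most $n$ components now contain an edge. They partition $\boldsymbol o$ into sets $\boldsymbol a_j$ and $\boldsymbol s$ into sets $\boldsymbol b_j$, each of size at most $2L$. Every $\boldsymbol s^j=\boldsymbol s-\boldsymbol b_j+\boldsymbol a_j$ is a neighbor of $\boldsymbol s$.

The supports of $\boldsymbol a_j$ and $\boldsymbol s-\boldsymbol b_j$ are disjoint, so in $G(\boldsymbol s^j)$ we may sample $\boldsymbol a_j$ by $V\setminus T$ instead of $T$. By orthant submodularity,
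$$G(\boldsymbol s^j)-G(\boldsymbol s-\boldsymbol b_j)\ge\mathbb E\big[g(\boldsymbol s_T\cup(\boldsymbol a_1\cup\dots\cup\boldsymbol a_j)_{V\setminus T})-g(\boldsymbol s_T\cup(\boldsymbol a_1\cup\dots\cup\boldsymbol a_{j-1})_{V\setminus T})\big].$$
The right sides sum to the quantity in Lemma 1. Moreover, $\sum_j(G(\boldsymbol s)-G(\boldsymbol s-\boldsymbol b_j))\le G(\boldsymbol s)$, because $G$ is orthant submodular. Thus
$$\frac{\varepsilon M}3\ge\sum_j\big(\Phi(\boldsymbol s^j)-\Phi(\boldsymbol s)\big)\ge\ell(\boldsymbol o)-\ell(\boldsymbol s)+(1-\kappa)g(\boldsymbol o)-G(\boldsymbol s).$$
Using $G\le g$, (1) and $M\le f(\boldsymbol o^*)$, we get $f(\boldsymbol s)\ge(1-\kappa c-2\varepsilon/3)f(\boldsymbol o^*)$. The failure event costs at most another $\varepsilon/3$. ■

## 5. Hardness for the Individual Size Constraint

**Theorem 2** *There are absolute constants $\delta,c_0>0$ with the following property. Fix $c\in(0,c_0]$. Every randomized algorithm with ratio at least $1-(1/2+\delta)c$ for Problem 2 on functions of curvature at most $c$ makes $\exp(\Omega_c(n))$ value queries in the worst case, for infinitely many $n$. This holds even if $k=n$ and all $B_i=1$.*

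We start from a quadratic function whose hidden optimum has value about $1$ and whose other complete assignments typically have value $1/2$. We want to lower the latter value, but monotonicity prevents this at mixtures of a typical solution with the optimum.

Our perturbation uses the fact that such a mixture usually overloads some groups of labels and leaves others empty. It rewards these defects, and additive filler elements make the reward unprofitable for feasible solutions. Each element taken from the optimum creates about two defects. On an expander, preserving submodularity costs only $1.1$ defects per element. The difference gives $\delta$.

### 5.1. Constants and the Graph

For a scale $\eta>0$, put $\tau=\eta/200$. Choose smooth functions with the following properties.

- $p$ is nonincreasing, equals $1$ on $[0,\eta]$, and equals $0$ on $[1.1\eta,\infty)$.
- $\lambda$ is nonincreasing, equals $1$ on $[0,0.9\eta]$, and equals $0$ on $[0.95\eta,\infty)$.
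- $\chi$ is nonincreasing, equals $2\eta$ on $[0,0.95\eta]$, and equals $0$ on $[\eta,\infty)$.
- $\Gamma$ is convex, equals $0$ on $(-\infty,\tau]$, and has derivative $1$ on $[2\tau,\infty)$.

Thus $0\le\Gamma'\le1$ and $\Gamma(t)\ge t-2\tau$. Let $\omega(t)=\int_t^\infty p$. We take $p$, $\lambda$, $\chi/\eta$ and $\Gamma/\eta$ to be fixed functions of $t/\eta$. Then there is a constant $K$, independent of $\eta$, such that for all $t\ge0$,
$$|\chi'(t)|+t|\chi''(t)|\le Kp(t),\qquad\chi(t)+t|\chi'(t)|\le K\omega(t).\tag{2}$$
Fix a power of two $d\ge\max\{100(K+2),840\}$.

We use the standard expansion of random regular bipartite graphs (Hoory et al., 2006, Section 4.6). There is $\eta\in(0,1/4]$ such that, for all large $m$, some $d$-regular bipartite graph $H$ with sides $U,R$ of size $m$ satisfies
$$|N(Z)|\ge(d-1.1)|Z|\qquad(Z\subseteq U,\ |Z|\le2\eta m).\tag{3}$$
Fix this $\eta$, and define
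$$\rho(t)=-4\tau\lambda(t)+t\,\Gamma'(t)\big(1.99\lambda(t)+1.1p(t)\big),$$
$$\beta(t)=-t\int_t^\infty\frac{\rho(s)}{s^2}\,ds,\qquad\alpha(t)=-\int_t^\infty s\big(\beta'(s)-1.1p(s)\big)\,ds.$$

**Lemma 2** *The functions $\alpha,\beta$ extend smoothly to $[0,\infty)$ and vanish on $[1.1\eta,\infty)$. Moreover, $\beta(0)>0$, $\alpha(0)\le-0.06\eta^2$, and*
$$\alpha'-t\beta'=-1.1\,tp,\qquad\alpha'-\beta\le(1.99t-4\tau)\lambda.\tag{4}$$

**Proof** On $(0,\tau]$ we have $\rho=-4\tau$, so $\beta$ is affine there with $\beta(0)=4\tau$. This gives smoothness, and the vanishing is clear. Differentiation gives $t\beta'-\beta=\rho$, from which (4) follows. Since $\int_0^\infty(t\beta)'=0$,
$$\begin{aligned}-2\alpha(0)&=\int_0^\infty(\rho-2.2\,tp)\ \ge\ 1.99\int_0^\infty t\lambda-1.1\int_0^\infty tp-4\tau\eta-6.18\tau^2\\&\ge(1.99\cdot0.405-1.1\cdot0.605-0.02-0.0002)\,\eta^2\ \ge\ 0.12\eta^2.\qquad■\end{aligned}$$

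The optimum will lie on a random matching of $H$. The next lemma is a simple form of the swap rounding of Chekuri et al. (2011).

**Lemma 3** *For every $\gamma>0$, there is a random matching $\pi$ of $H$ such that, for each fixed edge set $F$,*
$$\Pr\Big[\big||\pi\cap F|-|F|/d\big|>\gamma m\Big]\le\exp(-\Omega_\gamma(m)).$$

**Proof** Let $L=\lceil3(\log_2d)/\gamma\rceil$. Split $H$ into $d$ perfect matchings and merge them along a complete binary tree. To merge two matchings, delete at most $4m/L$ edges of their union so that every component has at most $L$ edges. In each component independently, keep the edges of one of the two matchings, chosen uniformly.

Given the inputs, the expected number of edges of $F$ kept is within $2m/L$ of the average over the two inputs. The squared component sizes sum to at most $2mL$. By Hoeffding's inequality, a further deviation above $m/L$ has probability at most $2\exp(-m/L^3)$. Take a union bound over the $d-1$ merges and add the errors over the $\log_2d$ levels. ■

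### 5.2. The Function

We choose the remaining constants in this order: a sufficiently small $\theta>0$; then $\delta=\theta\eta^2/80$; then an integer $q$ such that $\varepsilon:=2/q\le\min\{\tau,\delta\}/4$; and finally $c_0=\varepsilon/q$. Fix $c\in(0,c_0]$, let $m$ be a large multiple of $q$, and put $h=1/m$. Below, constants in $O(\cdot)$ depend only on the choices in Section 5.1.

The labels are $R\times[q]$, each with budget one. We call $\{v\}\times[q]$ *group* $v$. The elements are those of $U$ together with $q-1$ *fillers* for each group, so $n=k=qm$. A pair $(e,(v,j))$ is *main* if $e\in U$ and $ev$ is an edge of $H$.

Draw $\pi$ from Lemma 3 with $\gamma=c\varepsilon$. Independently, draw a uniform color $j(e)\in[q]$ for each $e\in U$. For each $e$ matched by $\pi$, the pair $(e,(\pi(e),j(e)))$ is *correct*. All other main pairs are *wrong*.

The following notions refer only to the main pairs of $\boldsymbol x$. An element of $U$ is *free* if it has no main pair. The *load* of a group is the number of main pairs in it. A group is *settled* if it has load one and no free neighbor. Each statistic below is the stated count divided by $m$.

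| statistic | count |
|---|---|
| $z$ | free elements |
| $b$ | unsettled groups |
| $y$ | total excess load $\sum_v(\mathrm{load}(v)-1)_+$ |
| $u$ | correct pairs |
| $a$ | edges $ev\in\pi$ with no wrong pair on $e$ and none in group $v$ |

Put
$$w=(u-\varepsilon)_+,\qquad\sigma=z+w,\qquad\sigma^*=z+u,\qquad\zeta=\chi(\sigma)-w\chi'(\sigma),$$
and define
$$P=\omega(\sigma)(b-dz)+\alpha(\sigma)-z\beta(\sigma)-2z\lambda(\sigma^*)\,\Gamma\!\Big(a-\frac yd\Big)-\frac{\zeta y}d,$$
$$\psi(\boldsymbol x)=\frac{1-z^2+w^2}2+\varepsilon(1-z)+\theta P.$$
Note that $\sigma\le\sigma^*\le\sigma+\varepsilon$, and that $P=0$ when $\sigma\ge1.1\eta$. In particular, $\psi(\mathbf 0)=0$, and $\psi$ is at most $(1+\varepsilon)h$ on a single pair.

### 5.3. Monotonicity and $k$-Submodularity

**Lemma 4** *If $\theta$ is sufficiently small, then $\psi$ is monotone and $k$-submodular for every choice of $\pi$ and the colors.*

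**Proof** Only main pairs need to be considered. Adding one changes each statistic by at most $dh$. It cannot increase $b$ or $a$, and it cannot decrease $y$. A correct pair does not change $a$. Furthermore,
$$\Delta^2z=\Delta^2u=0,\qquad\Delta^2b\le0,\qquad\Delta^2y\ge0,\qquad\Delta^2a\ge0.\tag{5}$$
Indeed, on the subsets of a fixed solution, the indicator that a group is settled is either zero or a product of presence indicators. The excess is a convex function of the load. Each term of $a$ is a product of absence indicators.

Regard $P$ as a smooth function of the independent variables $(z,u,w,b,y,a)$, and denote partial derivatives by subscripts. If $\lambda(\sigma^*)>0$, then $z\le\sigma\le0.95\eta$. Hence, at every solution,
$$2z\lambda(\sigma^*)\le\chi(\sigma)\le\zeta,\qquad\lambda(\sigma^*)\le p(\sigma).\tag{6}$$
Together with (2), this gives
$$P_b=\omega(\sigma)\ge0,\qquad P_a\le0,\qquad-\omega(\sigma)\le P_y\le0.\tag{7}$$
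When $w=0$, (3) and (4) also give
$$P_w=-p(z)\big(b-(d-1.1)z\big)\le0,\tag{8}$$
because every neighbor of a free element is unsettled.

*Submodularity, first case.* Suppose that $u<\varepsilon$ or that one of the two added pairs is wrong. Since $\varepsilon m$ is an integer, either $\Delta^2w=\Delta^2(w^2)=0$, or $w$ is zero at three corners of the square and $h$ at the top corner. The quadratic part of $\psi$ therefore contributes at most $-h^2/2$ to $\Delta^2\psi$. By Taylor expansion at $\boldsymbol x$,
$$\Delta^2P=P_b\Delta^2b+P_y\Delta^2y+P_a\Delta^2a+P_w\Delta^2w+O(h^2).$$
The first four terms are nonpositive by (5), (7) and (8). Thus $\Delta^2\psi\le0$ for small $\theta$.

*Submodularity, second case.* Suppose that $u\ge\varepsilon$ and both pairs are correct. The quadratic part contributes zero. On the square, $\sigma,\sigma^*,a$ are constant and $z,w$ are additive. By (5), it suffices to prove that
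$$2\lambda(\sigma^*)\,z\,\Gamma(a-y/d)+\chi(\sigma)\,y/d+|\chi'(\sigma)|\,wy/d$$
has a nonnegative second difference. Let $z_1$ be the value of $z$ at the top corner. We split the expression into three parts.

- The product $wy$ is supermodular, since both factors are nonnegative, nondecreasing and supermodular.
- By (6), $2\lambda(\sigma^*)z_1\Gamma(a-y/d)+\chi(\sigma)y/d$ is a convex nondecreasing function of $y$. It is therefore supermodular.
- The factor $z-z_1$ takes the values $2h,h,h,0$, and $\Gamma(a-y/d)$ is largest at the bottom corner. So their product has a nonnegative second difference.

*Monotonicity.* Add a pair to $\boldsymbol x$, so that $z\ge h$ beforehand. At most $d$ groups become settled. If $y$ increases, the group of the new pair is overloaded, so at most $d-1$ become settled. By (7),
$$P_b\Delta b+P_y\Delta y+P_a\Delta a\ge-d\omega(\sigma)h.\tag{9}$$

Suppose first that $w$ does not change. Since $P_u=O(z)$, Taylor expansion with (2) and (9) gives
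$$\frac{\Delta P}h\ge p(\sigma)\Big(b-\frac{Ky}d\Big)+2\lambda(\sigma^*)\Gamma\!\Big(a-\frac yd\Big)-\alpha'(\sigma)+\beta(\sigma)-O(z).\tag{10}$$
The fraction of groups with load zero is $z+y$. Correct pairs lie in distinct groups, and each is either counted by $a$ or lies in an overloaded group. Hence
$$y\ge(u-a)_+,\qquad b\ge y+(u-a)_+ .$$
By (6) and the choice of $d$, the first two terms of (10) sum to at least
$$\lambda(\sigma^*)\big(0.99y+(u-a)_++2a-4\tau\big)\ge\lambda(\sigma^*)(1.99u-4\tau)\ge\lambda(\sigma)(1.99\sigma-4\tau)-O(z+\varepsilon).$$
Now (4) yields $\Delta P/h\ge-O(z+\varepsilon)$. The other terms of $\psi$ increase by at least $h(z/2+\varepsilon)$. Thus $\Delta\psi\ge0$ for small $\theta$.

Suppose instead that $w$ increases by $h$. Then $\sigma$ and $\sigma^*$ do not change, and (9) gives
$$\Delta P/h\ge\beta(\sigma)+\chi'(\sigma)y/d-O(h)\ge-O(\sigma).$$
Here we used $\beta(0)>0$, $\chi'(0)=0$ and $h\le\sigma$. The other terms of $\psi$ increase by $h(\sigma+\varepsilon)$, so again $\Delta\psi\ge0$. ■

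### 5.4. Hiding the Optimum

Define
$$\psi_0=\frac{1-z^2}2+\varepsilon(1-z)+\theta\Big(\omega(z)(b-dz)+\alpha(z)-z\beta(z)-\frac{\chi(z)y}d\Big).$$
This function does not depend on $\pi$ or the colors.

**Lemma 5** *For each fixed $\boldsymbol x$, feasible or not, $\psi(\boldsymbol x)=\psi_0(\boldsymbol x)$ with probability $1-\exp(-\Omega_c(m))$.*

**Proof** Each main pair has the hidden color with probability $\varepsilon/2$, independently. Thus $u\le\varepsilon$, and so $w=0$, except with exponentially small probability. It remains to show that the term of $P$ containing $\Gamma$ vanishes. This is immediate if $z>\eta$.

Otherwise, let $Z$ be the set of free elements, and let $F$ be the set of edges between $Z$ and the groups of load zero. By (3),
$$|F|\le(z+y)m+d|Z|-|N(Z)|\le(y+2.1\eta)m.$$
An edge counted by $a$ either carries a correct pair or belongs to $F$. By Lemma 3, except with exponentially small probability,
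$$a\le u+\frac{|\pi\cap F|}m\le\varepsilon+\frac{y+2.1\eta}d+c\varepsilon\le\frac yd+\tau.$$
Hence $\Gamma(a-y/d)=0$. ■

**Lemma 6** *If $\theta$ is sufficiently small, then $\psi_0\le\frac12+\varepsilon-4\delta+y$ everywhere.*

**Proof** An unsettled group has a free neighbor, has load zero, or is overloaded. So $b\le(d+1)z+2y$. By Lemma 2, for some $C=O(1)$,
$$\psi_0\le\tfrac12+\varepsilon-0.06\,\theta\eta^2-\tfrac12z^2+C\theta(z+y).$$
Use $C\theta z-z^2/2\le C^2\theta^2/2$, and take $\theta\le\min\{1/C,\ 0.02\eta^2/C^2\}$. ■

**Proof of Theorem 2** Let $\Lambda=(1+\varepsilon)(1-c)/c$, and let $\nu(\boldsymbol x)$ be the number of fillers assigned a label of their own group. Put
$$f=\psi+\Lambda(1-z)+h\nu,\qquad f_0=\psi_0+\Lambda(1-z)+h\nu.$$
By Lemma 4, $f$ is monotone and $k$-submodular. A main pair has marginal at least $\Lambda h$ and singleton value at most $(1+\varepsilon)h/c$. All other pairs have constant marginals. Thus $f$ has curvature at most $c$.

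In a feasible solution, group $v$ contains at most $q-1-(\mathrm{load}(v)-1)_+$ of its fillers. So $h\nu\le q-1-y$, and Lemma 6 gives
$$f_0(\boldsymbol x)\le\Lambda+q-\tfrac12+\varepsilon-4\delta\qquad\text{for all feasible }\boldsymbol x.\tag{11}$$

Apply Lemma 3 to the set of all edges. Except with exponentially small probability, $|\pi|\ge(1-c\varepsilon)m$. Take all correct pairs, and place all fillers on unused labels of their own groups. This solution is feasible and has $z\le c\varepsilon$, $w\ge1-2\varepsilon$ and $P=0$. Hence
$$\mathrm{OPT}\ge(1-2\varepsilon)+(\Lambda-2\varepsilon)+(q-1)=\Lambda+q-4\varepsilon.\tag{12}$$
Since $c\le\varepsilon/q$, we have $\Lambda+q\le(1+2\varepsilon)/c$. The ratio of (11) to (12) is therefore at most
$$1-\frac{\frac12+4\delta-5\varepsilon}{1+2\varepsilon}\,c\le1-\Big(\frac12+2\delta\Big)c.$$

Consider an algorithm that makes at most $J$ queries. Fix its random bits and run it on $f_0$. Its queries and its output do not depend on $\pi$ or the colors. Except with probability $(J+2)\exp(-\Omega_c(m))$, inequality (12) holds and $f=f_0$ at all these solutions. In that event, the run on $f$ is identical.

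Averaging over the random bits and the instance, the algorithm's ratio is at most
$$1-\Big(\frac12+2\delta\Big)c+(J+2)\exp(-\Omega_c(m)).$$
A guarantee of $1-(1/2+\delta)c$ thus forces $J=\exp(\Omega_c(m))=\exp(\Omega_c(n))$. ■

## 6. Concluding Remarks

We compared the two standard constraints for monotone $k$-submodular maximization through curvature. For small fixed $c$ and unbounded $k$, the optimal loss under the individual size constraint lies between $(1/2+\delta)c$ and $0.705c$. Under every matroid constraint it is at most $c/2$. In particular, the guarantee $\ell(\boldsymbol o)+g(\boldsymbol o)/2$ behind Proposition 1 cannot be extended to individual budgets with polynomially many queries.

The exact coefficient of $c$ remains open, as does the case $c=1$. Our proof needs small curvature only to make the total value of the fillers negligible.
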